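# The Limits of Peak Shaving with Distributed Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnson, Bar-Noy, Liu and Feng showed that a client with one initially full, lossless battery, who knows its peak demand in advance, can obtain online a $1/H_n$ fraction of the optimal peak reduction over $n$ timeslots. We determine how much of this guarantee survives when demand is multi-dimensional: $m$ sites share one meter, and each has a battery that can serve only its own load. Throughout, the batteries start full and the peak total demand is known.

For identical lossless batteries we find the optimal competitive ratio exactly, for every $n$ and $m$, and show that randomization does not improve it. For $m=\lceil n^\alpha\rceil$ with $\alpha>0$ fixed, it is
$$\frac{(1+\alpha)^{1+\alpha}}{\alpha^{\alpha}}\,\ln n+O(1).$$
The same leading term is achievable with unequal capacities.

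We then show that conversion losses make the problem strictly harder. For every efficiency below 1 and all sufficiently small $\alpha$, the leading constant is at least $1+\Omega(\sqrt\alpha)$, whereas the lossless constant is $1+O(\alpha\log\frac1\alpha)$. The order $\sqrt\alpha$ is tight for batteries that cannot be recharged.

*Keywords:* online algorithms, competitive analysis, lower bounds, peak shaving, cup games

## 1. Introduction

A client billed for its largest energy request can save money by discharging a battery at the right moments. Johnson et al. [1] studied how to choose these moments online. For a lossless battery that starts full, they proved that the best competitive ratio for the peak reduction is $n$ if the peak demand is unknown, and $H_n=\sum_{t\le n}1/t$ if it is known. They conjectured that conversion losses leave the second ratio unchanged, and they proposed multi-dimensional demands as an extension.

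Such demands arise whenever storage is spread out. Many data centers attach a battery to each server or rack, and the energy in it is locked in to that load [2, 3]. Likewise, a factory making several products may have one production line but a separate warehouse for each product. In both cases the peak is shared and the reserves are not.

An algorithm then faces two uncertainties: how long the peak will last, and where it will move. Take two sites with unit batteries, two timeslots, and first demands $(1,1)$. If nothing follows, the optimum saves 2. A deterministic $c$-competitive algorithm must therefore draw at least $1/c$ from one of the batteries. If instead a demand of 2 follows at that site, the optimum still saves 1, and the same battery must supply another $1/c$. Hence $c\ge2>H_2$.

Each uncertainty alone costs a harmonic number, so one might expect the ratio to be $H_n+H_m$ or $H_nH_m$. It is neither.

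### 1.1. Contributions

All results assume nonnegative demands, initially full batteries, and advance knowledge of $n$ and of the peak total demand. For $m$ identical lossless batteries, we prove that the optimal ratio, deterministic or randomized, is
$$H_{n,m}=\max_{m\ge k_1\ge\dots\ge k_n\ge1}\ \sum_{t=1}^n\ \min_{1\le a\le t}\frac{k_a}{k_t\,(t-a+1)},\tag{1.1}$$
where the $k_t$ are integers. Thus $H_{n,1}=H_n$. Table 1 gives the growth of this quantity, in terms of
$$\varphi(\alpha)=\frac{(1+\alpha)^{1+\alpha}}{\alpha^\alpha}=(1+\alpha)\Big(1+\frac1\alpha\Big)^\alpha .$$

| number of sites | optimal ratio |
|---|---|
| $m$ fixed | $H_n+\ln m+\sum_{j=1}^{m-1}\frac{\ln(j+1)}{j}-o(1)$ |
| $m=\lceil n^\alpha\rceil$, $\alpha>0$ fixed | $\varphi(\alpha)\ln n+O(1)$ |
| $\ln m=\omega(\ln n)$ and $\ln m\le n^{o(1)}$ | $(e+o(1))\ln m$ |
| $m\ge2^{n-1}$ | $n$ |

Table 1: Identical lossless batteries, with asymptotics as $n\to\infty$.

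Unequal capacities do not worsen the leading term in the second row, however widely they vary (Theorem 5.1).

Losses can worsen it. If the batteries retain a fraction $\eta<1$ of what is charged, then for fixed $\alpha\le1$ the leading constant is at least $1+(1-\eta)\sqrt\alpha/35$ (Theorem 6.1). This exceeds $\varphi(\alpha)$ for small $\alpha$, so the multi-site analogue of the conjecture in [1] is false. The construction needs many sites and says nothing about a single battery. We match its order in $\alpha$ only for $\eta=0$.

**Examples.** A second identical lossless site adds at most $\ln4$ to the ratio, and this is tight as $n\to\infty$. With $\sqrt n$, $n$ or $n^2$ such sites, the ratio is asymptotically $2.598\ldots$, $4$ or $6.75$ times that of a single battery.

### 1.2. Related Work

The closest work is [1], and our thresholds have the form of its Algorithm 2.a. Following a multiple of the optimum for the input seen so far is also the basis of the minimax scheduling policies of Hunsaker et al. [4]. Mo et al. [5, 6] treat a single discharge-only store when only bounds on the demand are known. They compute the optimal ratios by linear-fractional programming. In these models all stored energy is available to all demand.

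Uncertainty about location is the subject of cup games, in which emptying the fullest of $m$ cups keeps the backlog logarithmic in $m$ [7, 8]; see [9] for an overview. Competitive versions, with ratio $\Theta(\log m)$ for the buffer size, appear in [10, 11]. There the emptying rate is given, while here it is the objective. We borrow greedy leveling from this literature. We borrow shrinking random sets from online load balancing [12], where water-filling is optimal for a wide class of fractional objectives [13].

The constant $e$ also appears as the optimal ratio for the maximum speed in speed scaling [14]. Our upper estimate of (1.1) adapts the weighted-mean method used for Carleman's inequality [15]. The lossy construction uses the fact that a bounded martingale can have variation of order $\sqrt R$ in $R$ steps [16]. Proposition 6.3 uses an exponential potential, as in [17]. We know of no earlier determination of the competitive ratio for peak reduction with separate loads.

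## 2. Model and Preliminaries

For a vector $v$ indexed by sites and a set $S$ of sites, write $v(S)=\sum_{j\in S}v_j$, and let $|v|$ be the sum of all entries. Write $x^+=\max(x,0)$.

**Definition 2.1.** *Site $j$ has a battery of capacity $B_j>0$. At timeslot $t=1,\dots,n$, a demand $d_t\in\mathbb R^m_{\ge0}$ is revealed, and the algorithm chooses a request $r_t\in\mathbb R^m_{\ge0}$. The* deficit *$z_{t,j}$ is the energy missing from battery $j$ after slot $t$. For efficiency $\eta\in[0,1]$, it is given by $z_0=0$ and*
$$z_{t,j}=\big(z_{t-1,j}+(d_{t,j}-r_{t,j})^+-\eta\,(r_{t,j}-d_{t,j})^+\big)^+ .$$
*The requests are* feasible *if $z_{t,j}\le B_j$ always. The batteries are* lossless *if $\eta=1$.*

The constraint $r_t\ge0$ prevents one site from supplying another. Except in Section 5, the batteries are identical and we scale so that $B_j=1$.

**Definition 2.2.** *The peak demand $D=\max_t|d_t|>0$ and the horizon $n$ are known in advance. An algorithm's* savings *are $D-\max_t|r_t|$, and $OPT$ denotes the best offline savings. An algorithm is $c$-*competitive *if it is always feasible and its expected savings on each fixed input are at least $OPT/c$.*

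Let $D-s_t$ be the optimal peak request for the first $t$ slots alone. It can be found by linear programming. We have $D\ge s_1\ge\dots\ge s_n=OPT\ge0$.

**Observation 2.1.** *For every set $S$ of sites and all $a\le t$,*
$$(t-a+1)\,s_t\le B(S)+\sum_{i=a}^t\big(D-d_i(S)\big).$$

Indeed, in an optimal solution for the first $t$ slots, slot $i$ raises the total deficit of $S$ by at least $d_i(S)-(D-s_t)$.

**Definition 2.3.** *A* profile *is a nonincreasing sequence $k=(k_1,\dots,k_N)$ of positive reals. Let*
$$h_t(k)=\min_{1\le a\le t}\frac{k_a}{k_t(t-a+1)},\qquad F(k)=\sum_{t=1}^Nh_t(k).$$

Note that $1/t\le h_t\le1$. The number $H_{n,m}$ is the maximum of $F$ over integer profiles of length $n$ with $k_1\le m$. It also bounds $F$ on shorter integer profiles with $k_1\le m$, since we may repeat the last entry.

## 3. Lossless Online Problem

**Theorem 3.1.** *For $m$ identical lossless batteries, there is a deterministic $H_{n,m}$-competitive algorithm. No randomized algorithm has a smaller ratio.*

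### 3.1. Lower Bound

Both of our lower bounds come from the following lemma, which prices the energy in each battery by a martingale.

**Lemma 3.2.** *Let the batteries have unit capacity and efficiency $\eta$. Consider a random process with finitely many outcomes that draws, for $t=1,\dots,N\le n$, a nonempty set $A_t$ of sites and a probability vector $p_t$ on the sites. Let $w_t=\min_{j\in A_t}p_{t,j}$, and let $\sigma_1,\dots,\sigma_N\ge0$ be constants. Suppose that:*

1. *given everything drawn up to slot $t$, the expectation of $p_{t+1}$ is $p_t$;*
2. *$w_t\ge\eta\max_jp_{t,j}$ always;*
3. *for every outcome and every $t$, each slot $i\le t$ can distribute $\sigma_t$ units over $A_i$ so that no site receives more than 1 in total.*

*Then every $c$-competitive algorithm has $c\ge\sum_t\sigma_t\,\mathbb E[w_t]$.*

*Proof.* Let $D=m$. At slot $t\le N$, each site of $A_t$ has demand $m/|A_t|\ge1$. All other demands are zero.

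Fix an outcome, and replace the demands after slot $t$ by zero. The amounts in condition 3 are feasible discharges, so this input has $OPT\ge\sigma_t$. The algorithm cannot distinguish it from the original by slot $t$. Hence, for each outcome, the expectation of $D-|r_t|$ over the algorithm's coins is at least $\sigma_t/c$.

Put $u=d_t-r_t$. If $u_j>0$, then $j\in A_t$ and the deficit of $j$ rises by $u_j$. Otherwise the deficit falls by at most $-\eta u_j$. By condition 2, in both cases $p_{t,j}(z_{t,j}-z_{t-1,j})\ge w_tu_j$. Summing over the sites gives
$$\langle p_t,z_t-z_{t-1}\rangle\ge w_t\,(D-|r_t|).$$
The vector $z_{t-1}$ depends only on earlier demands and independent coins. So for $t\ge2$, condition 1 gives $\mathbb E\langle p_t,z_{t-1}\rangle=\mathbb E\langle p_{t-1},z_{t-1}\rangle$. The expectations telescope, and
$$1\ge\mathbb E\langle p_N,z_N\rangle\ge\frac1c\sum_t\sigma_t\,\mathbb E[w_t].\qquad\square$$

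**Proposition 3.3.** *For identical batteries of any efficiency, no algorithm has ratio below $H_{n,m}$.*

*Proof.* Let $k$ attain the maximum in (1.1). Let $A_1$ be any $k_1$ sites, and let $A_{t+1}$ be a uniformly random subset of $A_t$ of size $k_{t+1}$. Let $p_t$ be uniform on $A_t$. Conditions 1 and 2 hold, with $w_t=1/k_t$.

Set $\sigma_t=k_th_t(k)$. For condition 3, treat the slots in the order $i=t,t-1,\dots,1$. When slot $i$ is reached, everything placed so far lies in $A_i$. There is room for $\sigma_t$ more, because $(t-i+1)\sigma_t\le k_i$. Lemma 3.2 now gives $c\ge F(k)$. □

### 3.2. A Matching Algorithm

Let $c=H_{n,m}$. The algorithm spends its threshold on the largest deficits.

> **for** each timeslot $t$
> &emsp; $T_t\leftarrow D-s_t/c$ and $y\leftarrow z_{t-1}+d_t$
> &emsp; $\lambda_t\leftarrow$ the least $\lambda\ge0$ with $\sum_j(y_j-\lambda)^+\le T_t$
> &emsp; request $r_{t,j}=(y_j-\lambda_t)^+$ at each site $j$

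Since $0\le T_t\le D-OPT/c$, its savings are at least $OPT/c$. The next proposition completes the proof of Theorem 3.1.

**Proposition 3.4.** *The algorithm is feasible.*

*Proof.* Run it without enforcing the capacities. Since $z_{t,j}=\min(y_j,\lambda_t)$, it suffices to show that $\lambda_\tau\le1$ for every $\tau$.

Suppose $\lambda_\tau>0$, and let $[b,\tau]$ be the longest interval ending at $\tau$ on which $\lambda_t>0$. Then $z_{b-1}=0$. For $t\in[b,\tau]$, the set $A_t=\{j:z_{t,j}=\lambda_t\}$ is nonempty and receives the entire request, which is exactly $T_t$. Define
$$S_t=A_t\cup\dots\cup A_\tau,\qquad k_t=|S_t|,\qquad \xi_t=\frac{D-d_t(S_t)}{k_t}\ge0,\qquad X=\sum_{t=b}^\tau\xi_t .$$
Then
$$z_t(S_t)-z_{t-1}(S_t)=s_t/c-k_t\xi_t.\tag{3.1}$$
For $t>b$, the sites of $S_{t-1}\setminus S_t$ have the largest deficit after slot $t-1$. So $z_{t-1}(S_t)/k_t\le z_{t-1}(S_{t-1})/k_{t-1}$. Dividing (3.1) by $k_t$ and summing yields
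$$\lambda_\tau\le\frac1c\sum_{t=b}^\tau\frac{s_t}{k_t}-X.$$

For $b\le a\le i$ we have $S_i\subseteq S_a$. Observation 2.1, applied to $S_a$, therefore gives
$$(t-a+1)\,s_t\le k_a+\sum_{i=a}^tk_i\xi_i\qquad(b\le a\le t\le\tau).\tag{3.2}$$
The right side is at most $k_a(1+X)$. Choosing the best $a$ for each $t$, we get
$$\sum_{t=b}^\tau \frac{s_t}{k_t}\le(1+X)\,F(k_b,\dots,k_\tau)\le(1+X)\,c.$$
Hence $\lambda_\tau\le(1+X)-X=1$. □

## 4. Growth of the Ratio

### 4.1. Many Sites

The upper estimate rests on an inequality for real profiles. Its proof measures time by the partial sums of $F$ itself.

**Lemma 4.1.** *Let $\alpha>0$, $\varphi=\varphi(\alpha)$ and $\theta=\varphi\ln(1+1/\alpha)$. Then $\varphi-\alpha\theta>0$, and every profile of length $N$ satisfies*
$$F(k)\le(\varphi-\alpha\theta)\ln N+\theta\ln\frac{k_1}{k_N}+\theta .$$

*Proof.* The first claim is the inequality $\alpha\ln(1+1/\alpha)<1$. Let $Y=F(k)$. We may assume $Y>\theta$.

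Cut $(0,Y]$ into consecutive intervals $I_1,\dots,I_N$ of lengths $h_1,\dots,h_N$. On $I_t$, put $g=1/h_t$ and $K=k_t$. Then $1\le g\le N$, and $g$ has integral 1 on each $I_t$. If $y\in I_t$ and $y-\theta\in I_a$, the definition of $h_t$ gives
$$\int_0^\theta g(y-v)\,dv\le t-a+1\le g(y)\,\frac{K(y-\theta)}{K(y)}.\tag{4.1}$$

Let $q(v)=\frac{1+\alpha}{\varphi}e^{-v/\varphi}$ on $[0,\theta]$. Using $e^{-\theta/\varphi}=\frac{\alpha}{1+\alpha}$ and $\ln\frac{\varphi}{1+\alpha}=\frac{\alpha\theta}{\varphi}$, we find
$$\int q=1,\qquad\int v\,q(v)\,dv=\varphi-\alpha\theta,\qquad-\int q\ln q=1.$$
Apply Jensen's inequality to $g(y-v)/q(v)$ under the density $q$. It shows that the logarithm of the left side of (4.1) is at least $1+\int q(v)\ln g(y-v)\,dv$. Thus, for $\theta<y\le Y$,
$$1\le\ln K(y-\theta)-\ln K(y)+\int_0^\theta q(v)\big(\ln g(y)-\ln g(y-v)\big)\,dv.\tag{4.2}$$

If a step function $f$ takes values in an interval of length $L$, and $0\le v\le\theta$, then
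$$\int_\theta^Y\big(f(y)-f(y-v)\big)\,dy=\int_{Y-v}^Yf-\int_{\theta-v}^{\theta}f\le vL.$$
Integrate (4.2) over $(\theta,Y]$ and use this bound for $f=-\ln K$ and $f=\ln g$. The result is $Y-\theta\le\theta\ln(k_1/k_N)+(\varphi-\alpha\theta)\ln N$. □

**Theorem 4.2.** *Let $n,m\ge2$ and $\alpha=\ln m/\ln n$. Then*
$$\ln n-\ln(1+\alpha)-2-\frac1\alpha\ \le\ \frac{H_{n,m}}{\varphi(\alpha)}\ \le\ \ln n+\ln\Big(1+\frac1\alpha\Big).$$

*Proof.* The upper bound is Lemma 4.1 with $\ln(k_1/k_n)\le\alpha\ln n$.

For the lower bound, take $k_t=\lfloor(n/t)^\alpha\rfloor$. For $a\le t$,
$$\frac{k_a}{k_t}\ge\frac{(n/a)^\alpha-1}{(n/t)^\alpha}\ge\big(1-(t/n)^\alpha\big)\frac{t^\alpha}{a^\alpha}.$$
Maximizing over real $a$ shows that $a^\alpha(t+1-a)\le(t+1)^{1+\alpha}/\varphi(\alpha)$. Therefore
$$\frac{h_t}{\varphi(\alpha)}\ge\frac{(1-(t/n)^\alpha)(1+1/t)^{-\alpha}}{t+1}\ge\frac1{t+1}-\frac{\alpha}{t(t+1)}-\frac{(t/n)^\alpha}{t+1}.$$
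Sum over $\lceil\alpha\rceil\le t\le n-1$. (If this range is empty, the claimed bound is negative.) The first terms total $H_n-H_{\lceil\alpha\rceil}\ge\ln n-1-\ln(1+\alpha)$. The second terms total at most 1. The third total at most $\int_0^n(u/n)^\alpha\,du/u=1/\alpha$. □

This gives the second row of Table 1. It also gives the third, since $\varphi(\alpha)\sim e\alpha$ as $\alpha\to\infty$. In the fourth row, knowing the peak no longer helps.

**Proposition 4.3.** *$H_{n,m}=n$ if and only if $m\ge2^{n-1}$. Ratio $n$ is achievable without knowing $D$.*

*Proof.* For $t\ge2$, $h_t=1$ requires $k_{t-1}\ge2k_t$. Conversely, $k_t=2^{n-t}$ makes every $h_t$ equal to 1.

For the second claim, discharge $\min(d_{t,j},1)/n$ at each site and slot, and never charge. Let $u_t=\sum_j\min(d_{t,j},1)$. For every $t$ we have $OPT\le D-|d_t|+u_t$, while $D-|r_t|=D-|d_t|+u_t/n\ge OPT/n$. □

### 4.2. Few Sites

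**Theorem 4.4.** *Let $\kappa_m=\ln m+\sum_{j=1}^{m-1}\frac{\ln(j+1)}j$. Then $H_{n,m}\le H_n+\kappa_m$. For fixed $m$, $H_{n,m}-H_n\to\kappa_m$ as $n\to\infty$.*

*Proof.* We work with infinite profiles. Suppose that $k_t=K$ for all $t>p$, where $p\ge1$. A *drop* divides these entries by some $\rho>1$. For real $x\ge0$, define from the profile before the drop
$$G(x)=\max_{a\le p+1}\frac K{k_a}(x+p+1-a).$$
The drop leaves $h_1,\dots,h_p$ unchanged. It changes $1/h_{p+i}$ from $G(i)$ to $\max(i,G(i)/\rho)$. So $h_{p+i}$ gains
$$\Delta(i)=\min\Big(\frac{\rho-1}{G(i)},\ \frac1i-\frac1{G(i)}\Big)\ge0.$$

The function $G(x)-x$ is continuous, nonnegative, nonincreasing, and positive at 0. Hence some $x_0>0$ has $G(x_0)-x_0=(\rho-1)x_0$. Call this value $P$. Then $G(x)\ge x+P$ for $x\le x_0$, and $G(x)\le x+P$ for $x\ge x_0$. It follows that $\Delta\le\Delta_P$, where
$$\Delta_P(x)=\begin{cases}\dfrac{\rho-1}{x+P},&x\le P/(\rho-1),\\[2mm]\dfrac1x-\dfrac1{x+P},&x\ge P/(\rho-1).\end{cases}$$
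This function is decreasing, so the total gain is at most
$$\int_0^\infty\Delta_P=(\rho-1)\ln\frac\rho{\rho-1}+\ln\rho.\tag{4.3}$$

A constant profile has $h_t=1/t$. Every integer profile bounded by $m$ arises from a constant one by drops from $j+1$ to $j$, for distinct $j<m$, made in order of time. (Several may share the same $p$.) With $\rho=(j+1)/j$, the values (4.3) sum over all $j<m$ to $\kappa_m$. This proves the inequality.

For the limit, start from the constant profile $m$ and make all $m-1$ drops. Suppose the previous drop was made after slot $p'$, with $p'=0$ initially. If $p>(K+1)p'$, then $G(x)=x+p-p'$. So $\Delta=\Delta_P$ with $P=p-p'$, and the total gain is within $\Delta_P(0)=(\rho-1)/P$ of (4.3). Spacing the drops widely makes the gains sum to as near $\kappa_m$ as we wish. Truncating this profile at $n$ and letting $n\to\infty$ finishes the proof. □

## 5. Unequal Batteries

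When capacities differ, we give the larger batteries a head start in discharging. This makes the ratio independent of how widely the capacities vary.

**Theorem 5.1.** *Let $n\ge3$, $\alpha>0$, $m\le n^\alpha$ and $0<\varepsilon<1$, and let $\varphi,\theta$ be as in Lemma 4.1. For lossless batteries of arbitrary capacities, there is a deterministic algorithm with ratio*
$$c=\frac{\varphi\ln n+\theta+\theta\ln(1/\varepsilon)}{1-\varepsilon}.$$
*For fixed $\alpha$ and $\varepsilon=1/\ln n$, this is $\varphi(\alpha)\ln n+O(\ln\ln n)$.*

*Proof.* Put $\beta=\theta/(1-\varepsilon)$. The definition of $c$ gives
$$c\ge\frac{\theta+1}{1-\varepsilon},\qquad c\ge\frac{(\varphi-\alpha\theta)\ln n+\theta}{1-\varepsilon}+\beta\ln\frac m\varepsilon.\tag{5.1}$$
Define $\psi_j(\lambda)=B_j(\lambda+\beta\ln B_j)^+/c$ for real $\lambda$, and let $\psi_S=\sum_{j\in S}\psi_j$.

At slot $t$, let $T_t=D-s_t/c$ and $y=z_{t-1}+d_t$. If $|y|\le T_t$, request $y$, which refills every battery. Otherwise request $r_{t,j}=(y_j-\psi_j(\lambda_t))^+$, with $\lambda_t$ chosen so that $|r_t|=T_t$. As before, only feasibility needs proof.

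Suppose that $z_{\tau,j^*}>B_{j^*}$. Define backward in time
$$S_{\tau+1}=\{j^*\},\qquad S_t=S_{t+1}\cup\{j:r_{t,j}>0\},\qquad k_t=B(S_t),\qquad f_t=\beta\ln\frac m{\varepsilon k_t}.$$
The $f_t$ are nondecreasing. For $0\le t\le\tau$, let $\ell_t$ solve $\psi_{S_{t+1}}(\ell_t)=z_t(S_{t+1})$, with $\ell_t=-\infty$ if this deficit is zero. Our supposition and (5.1) give
$$\ell_\tau>c-\beta\ln B_{j^*}\ge f_{\tau+1}.\tag{5.2}$$

Let $b\le\tau$ be the last slot with $\ell_{b-1}<f_b$. It exists because $\ell_0=-\infty$. For $t\in[b,\tau]$ we have $\ell_t\ge f_{t+1}\ge f_t$. In particular $z_t\ne0$, so $\lambda_t$ is defined and $|r_t|=T_t$. With $\xi_t$ and $X$ defined as in Proposition 3.4, both (3.1) and (3.2) hold.

Every site has $z_{t,j}\le\psi_j(\lambda_t)$, so $\ell_t\le\lambda_t$. Each site with $r_{t,j}>0$ therefore has $z_{t,j}=\psi_j(\lambda_t)\ge\psi_j(\ell_t)$. Thus $\psi_{S_t}(\ell_t)\le z_t(S_t)$, and (3.1) gives
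$$c\,\psi_{S_t}(\ell_t)-c\,\psi_{S_t}(\ell_{t-1})\le s_t-c\,k_t\xi_t.$$
This remains true when $\ell_{b-1}$ is raised to $f_b$, which we now do.

For $\lambda\ge f_t$, a site with $\psi_j(\lambda)=0$ has $B_j\le\varepsilon k_t/m$. So on $[f_t,\infty)$ the slopes of $c\,\psi_{S_t}$ lie between $(1-\varepsilon)k_t$ and $k_t$. The left side above therefore equals $\gamma k_t(\ell_t-\ell_{t-1})$ for some $\gamma\in[1-\varepsilon,1]$, and
$$\ell_t-\ell_{t-1}\le\frac{s_t}{(1-\varepsilon)k_t}-c\,\xi_t.\tag{5.3}$$

Consider the profile $\tilde k_t=k_t\exp(-\sum_{i=b}^{t-1}\xi_i)$ on $[b,\tau]$. By (3.2) and $1+x\le e^x$,
$$\frac{s_t}{k_t}\le\frac{\tilde k_a}{\tilde k_t(t-a+1)}+\xi_t\qquad(b\le a\le t).$$
Lemma 4.1 then gives
$$\sum_{t=b}^\tau\frac{s_t}{k_t}\le(\varphi-\alpha\theta)\ln n+\theta+\theta\ln\frac{k_b}{k_\tau}+(\theta+1)X.$$
Sum (5.3) over $[b,\tau]$. By (5.1) the coefficient of $X$ is nonpositive, and
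$$\ell_\tau\le f_b+\frac{(\varphi-\alpha\theta)\ln n+\theta}{1-\varepsilon}+\beta\ln\frac{k_b}{k_\tau}\le c-\beta\ln k_\tau.$$
Since $k_\tau\ge B_{j^*}$, this contradicts (5.2). □

## 6. Lossy Batteries

A lossless algorithm can move deficit between sites for free, by discharging one battery while charging another. In Lemma 3.2, this forces the adversary to place demand only on the highest-priced sites. With losses, the prices of those sites may instead wander within a band. We let them perform a random walk, which harms the algorithm while discarding few sites.

### 6.1. Lower Bound

**Theorem 6.1.** *Fix $0\le\eta<1$ and $0<\alpha\le1$. With $m\ge n^\alpha$ identical batteries of efficiency $\eta$, every randomized algorithm has ratio at least*
$$\Big(1+\frac{(1-\eta)\sqrt\alpha}{35}\Big)\ln n-O(1),$$
*where the implied constant depends only on $\alpha$ and $\eta$.*

*Proof.* Set
$$R=\lceil1/\alpha\rceil,\quad J=\lceil\sqrt{2R}\,\rceil,\quad Q=\Big\lceil\frac{2J}{1-\eta}\Big\rceil,\quad E=\Big\lfloor\frac{\log_2n}R-R-\log_2Q\Big\rfloor .$$
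Then $J\le3/\sqrt\alpha$ and $Q\le7/((1-\eta)\sqrt\alpha)$. We may assume that $n$ is large enough that $E\ge1$. We apply Lemma 3.2 using $M=Q2^{R+E}\le n^{1/R}\le m$ sites and $N=2^{R(E+1)}\le n$ slots.

*The process.* During the first $2^R$ slots, $A_t$ consists of all $M$ sites, $p_t$ is uniform on them, and $\sigma_t=0$. The remaining slots form $ER$ *rounds* $(L,2L]$, for $L=2^R,2^{R+1},\dots$. The rounds are grouped into $E$ *epochs* of $R$ consecutive rounds.

An epoch has some number $k$ of *active* sites, with $k=M$ in the first epoch. The active sites are partitioned into classes of equal size, each with an integer *score*. An epoch starts with one class, of score 0. A site in a class of score $W$ has price $(1+W/Q)/k$, and an inactive site has price 0. Each round has three steps.

1. In the first $L/2$ slots, $A_t$ cycles through the classes.
2. Each class is split uniformly at random into an upper and a lower half. If its score $W$ has $|W|<J$, the halves get scores $W+1$ and $W-1$, respectively. Otherwise both keep score $W$. The halves are the new classes.
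3. In the last $L/2$ slots, $A_t$ cycles through the upper halves.

At the end of an epoch, a uniformly random subset of each class remains active. For a class of score $W$, it contains a fraction $(1+W/Q)/2$ of the class.

The scores always sum to zero. So the prices sum to 1, and exactly $k/2$ sites survive each epoch. Since $k$ is a multiple of $2^{R+1}Q$ in every epoch, all the sizes are integers. Each cycle length divides $2^{R-1}$, so each half of a round consists of complete cycles.

*Conditions 1 and 2.* A split preserves each site's expected price. So does the end of an epoch, when a price $(1+W/Q)/k$ becomes $2/k$ with probability $(1+W/Q)/2$, and 0 otherwise. The prices of any two active sites have ratio at least $(1-J/Q)/(1+J/Q)\ge1-2J/Q\ge\eta$.

*Condition 3.* For a slot $t$ in an epoch with $k$ active sites, let $\sigma_t=k/(t+2^R)$. Let $t'<t+2^R$ be the end of the current cycle. It suffices to distribute one unit from each slot up to $t'$ so that no site receives more than $t'/k$.

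Spread the first $2^R$ slots evenly. In a complete or partial round, each initial class has been named in $u$ slots and its upper half in $v\le u$ further slots, where $u$ and $v$ are the same for all classes. Place the latter $v$ units and $(u-v)/2$ of the former on the upper half. Place the rest on the lower half. Each half then receives $(u+v)/2$, so the round can be spread evenly over its active sites. Every round up to $t'$ has at least $k$ active sites, which proves the claim.

*The value.* The score of a uniformly chosen class is distributed as a simple random walk of at most $R$ steps, stopped at $\pm J$. Its second moment is at most $R\le J^2/2$. Hence at least half of the classes have $|W|<J$ at any split.

It follows that the average of $kw_t$ over a cycle is 1 in step 1, and at least $1+1/(2Q)$ in step 3. For any two slots $t,i$ of a cycle, $1/(t+2^R)=1/i+O(L^{-2})$. The round $(L,2L]$ therefore contributes at least
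$$\ln\frac32+\Big(1+\frac1{2Q}\Big)\ln\frac43-O(1/L)$$
to $\sum_t\sigma_tw_t$. There are $ER=\log_2n-O(1)$ rounds, and the errors sum to $O(1)$. Lemma 3.2 gives
$$c\ge\Big(1+\frac{\log_2(4/3)}{2Q}\Big)\ln n-O(1).$$
The theorem follows from $\log_2(4/3)>2/5$ and the bound on $Q$. □

**Corollary 6.2.** *For each $\eta<1$ and each sufficiently small $\alpha>0$, there is a $\gamma>1$ with the following property. For all large $n$ and $m=\lceil n^\alpha\rceil$, every algorithm for $m$ identical batteries of efficiency $\eta$ has ratio at least $\gamma H_{n,m}$.*

*Proof.* Compare Theorems 4.2 and 6.1, using $\varphi(\alpha)=1+O(\alpha\ln\frac1\alpha)$ as $\alpha\to0$. □

### 6.2. Batteries That Cannot Be Recharged

For $\eta=0$, the square root in Theorem 6.1 is the right order.

**Proposition 6.3.** *For $m\ge2$ identical batteries with $\eta=0$, there is a deterministic algorithm with ratio $\big(\sqrt{\ln m}+\sqrt{1+\ln(mn)}\big)^2$.*

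*Proof.* Fix $0<\delta<1$, and let $c=\frac{\ln m}\delta+\frac{1+\ln(mn)}{1-\delta}$. The best $\delta$ gives the stated value.

Let $\hat s_t=\min(s_t,m)$. No slot can be lowered by more than $m$, and discharging at most $1/n$ in total per slot is feasible. Hence $\min(D,1/n)\le OPT\le m$. It follows that $\hat s_n=OPT$ and $\hat s_1/\hat s_n\le mn$.

Let $U_t(s)=\{u:0\le u\le d_t,\ |d_t|-|u|\le D-s\}$, and note that $0\in U_t(0)$. Put $p_{t,j}=\exp(\delta c\,z_{t,j})$ and $\Phi_t=|p_t|$. The algorithm discharges the vector $u_t\in U_t(\hat s_t/c)$ that minimizes $\Phi_t$. Its savings are at least $OPT/c$. By convexity and first-order optimality, every $u\in U_t(\hat s_t/c)$ satisfies
$$\Phi_t-\Phi_{t-1}\le\delta c\,\langle p_t,u_t\rangle\le\delta c\,\langle p_t,u\rangle.\tag{6.1}$$

For each $i$, the optimum for the first $i$ slots gives discharges $v^i_t\in U_t(\hat s_i)$, $t\le i$, totaling at most 1 at each site. The vectors $p_t$ never decrease, so $\sum_{t\le i}\langle p_t,v^i_t\rangle\le\Phi_i$. Let $\omega_i=1-\hat s_{i+1}/\hat s_i$, so that $\sum_{i<n}\omega_i\le\ln(mn)$. For $t\le\tau$, the vector
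$$u=\frac1c\Big(v^\tau_t+\sum_{i=t}^{\tau-1}\omega_iv^i_t\Big)$$
is a convex combination of 0 and the $v^i_t$. It lies in $U_t(\hat s_t/c)$, because $\hat s_\tau+\sum_{i=t}^{\tau-1}\omega_i\hat s_i=\hat s_t$. Using it in (6.1) and summing over $t\le\tau$ gives
$$(1-\delta)\Phi_\tau\le m+\delta\sum_{i<\tau}\omega_i\Phi_i .$$
By induction on $\tau$, we get $\Phi_n\le\frac m{1-\delta}\prod_{i<n}\big(1+\frac{\delta\omega_i}{1-\delta}\big)$. Thus
$$\ln\Phi_n\le\ln m+\frac\delta{1-\delta}\big(1+\ln(mn)\big)=\delta c,$$
and no deficit exceeds 1. □

For $m=\lceil n^\alpha\rceil$ with fixed $\alpha\le1$, the leading constant here is $(\sqrt\alpha+\sqrt{1+\alpha})^2=1+O(\sqrt\alpha)$.

## 7. Conclusion

For identical, initially full, lossless batteries and a known peak, the optimal ratio with separate loads is $H_{n,m}$. As sites are added, it rises from $H_n$ to $n$, the two single-battery ratios found in [1]. Conversion losses can raise it further by a constant factor. We have not determined the optimal leading constant for lossy batteries, and for $0<\eta<1$ we have given no matching upper bound. Other open cases include:

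- known limits on the demand at each site, which our constructions do not respect;
- limits on the charging speed at each site;
- storage at several levels, such as server, rack and building.
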